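# Four colours on the grid: rapid mixing without contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glauber dynamics for proper $k$-colourings of a rectangular grid with free boundary is known to mix rapidly for $k=3$ and for $k\ge5$. We settle the remaining case. For $k=4$, on every $m\times n$ grid with $m,n\ge2$ and free boundary, the chain mixes in time polynomial in $mn$ from any starting colouring. The exponent is an absolute constant, but a very large one. We also show that the chain conserves a topological charge away from the boundary, so that its relaxation time on the $n\times n$ grid is $\Omega(n^4)$. The upper bound starts from a recent inequality of Mizgerd. It then simulates local changes by moving a two-coloured corridor of logarithmic area through the colouring.

*Key words:* Markov chain, Glauber dynamics, graph colouring, rapid mixing, canonical paths

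## 1 Introduction

Rapid mixing of Glauber dynamics for $k$-colourings of graphs of maximum degree $\Delta$ was first proved by coupling, for $k>2\Delta$ by Jerrum [11] and for $k>11\Delta/6$ by Vigoda [18]. At these thresholds the path coupling [4] ceases to contract. Bordewich and Dyer [3] showed how to obtain rapid mixing in such boundary cases. They treated both thresholds, and also 3-colourings of the grid. They noted a particular difficulty: from some pairs of colourings no single step makes progress, and a colour must first be released.

The threshold has since moved. Mizgerd [16] has proved rapid mixing for all $k\ge\Delta+2$, and reports independent work of Shao and Shi. His proof bounds the spectral gap of an auxiliary chain below by $(k-\Delta)/2$, so its boundary case is $k=\Delta$.

On the square grid this is the one case left open. For rectangles with free boundary, Goldberg, Martin and Paterson [10] proved rapid mixing for $k=3$, building on [14]. Six colours were treated in [1,9], and Achlioptas, Molloy, Moore and Van Bussel [1] singled out $k=4$ and $k=5$ as the remaining cases. Platnick and Randall [17] recently settled $k=5$. For $k=4$ they gave a polynomial time sampler through a six-vertex representation, and left the mixing of Glauber dynamics open. They observed that even a rapidly mixing block dynamics would not decide the question, because single-site moves can become stuck.

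We show that the chain is rapidly mixing. Both difficulties considered in [3] occur, in a stronger form. There is no contraction to start from, and releasing a colour may require changes arbitrarily far away. There is also a third difficulty: a conserved quantity prevents some local changes from being made without visiting the boundary of the grid.

In the next section we review the tools we need and state our results. Section 3 illustrates the obstructions and proves the lower bound. Section 4 proves a Poincaré inequality for changes inside boxes of bounded size. Section 5 simulates these changes by single-site moves in colourings with enough two-coloured patches. Section 6 deals with the other colourings and completes the proof.

## 2 Background and results

### 2.1 A review of the tree inequality

Let $G=\{0,\dots,m-1\}\times\{0,\dots,n-1\}\subset\mathbb Z^2$, with $m,n\ge2$, and put $N=mn$. Let $\Omega$ be the set of proper colourings of $G$ with colours $1,2,3,4$. A step of *Glauber dynamics* chooses a site and a colour uniformly at random, and recolours the site if the result is proper. We call such a recolouring a *Glauber move*. For $f:\Omega\to\mathbb R$ write
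$$Q(f)=\sum_{\{\sigma,\sigma'\}}(f(\sigma)-f(\sigma'))^2,$$
summed over pairs related by a Glauber move. The spectral gap is the minimum of $Q(f)/(4N\sum_\sigma f(\sigma)^2)$ over non-zero $f$ with mean zero. Its reciprocal is the *relaxation time* $t_{\rm rel}$. The chain holds with probability at least $1/4$, so the mixing time satisfies $\tau(\varepsilon)=O(t_{\rm rel}\log(4^N/\varepsilon))$ [13].

We use one recent result without proof. Consider proper colourings of a graph $H$ in which some vertices are *marked*. For a pair $\alpha$ of colours, an *$\alpha$-tree* of $\sigma$ is a component of the subgraph coloured from $\alpha$ which is a tree and has no marked vertex. Let $\sigma^T$ be obtained by exchanging the two colours on $T$, and put $P_Tf(\sigma)=\frac12(f(\sigma)+f(\sigma^T))$. Order vertex sets by size, breaking ties by a fixed rule, and define
$$\Pi_{\alpha,T}=(I-P_T)\prod_{T'<T}P_{T'},\qquad L_\alpha=\sum_T\frac{1}{|T|}\,\Pi_{\alpha,T}.$$
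The product is over the earlier $\alpha$-trees, and $\Pi_{\alpha,T}f(\sigma)=0$ if $T$ is not an $\alpha$-tree of $\sigma$. For fixed $\alpha$, the $\Pi_{\alpha,T}$ are mutually orthogonal projections. Let $\partial_HT$ be the number of edges of $H$ leaving $T$.

**Theorem 1** (Mizgerd [16, Lemma 2.2]). *Let $H$ be a finite 3-colourable graph with any set of marked vertices. For every real function $f$ on its proper 3-colourings,*
$$\sum_{\alpha\ne\beta}\langle L_\alpha f,L_\beta f\rangle\ \ge\ \sum_{\alpha,T,\sigma}\frac{|T|-\partial_HT}{2|T|^2}\,\big(\Pi_{\alpha,T}f(\sigma)\big)^2 .$$
*The left sum is over ordered pairs, and the inner product is for counting measure.*

This is the inequality of [16] with $\sum_\alpha\|L_\alpha f\|^2$ subtracted from both sides. No operator changes a marked vertex, so it also holds with the colours of the marked vertices fixed.

### 2.2 Our results

**Theorem 2.** *There is an absolute constant $C$ such that, for all $m,n\ge2$, Glauber dynamics on the proper 4-colourings of the $m\times n$ grid with free boundary is ergodic and satisfies*
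$$\tau(\varepsilon)\le (mn)^C\,(1+\log\varepsilon^{-1})\qquad(0<\varepsilon<1).$$

Together with [10,16,17], this shows that Glauber dynamics on such grids is rapidly mixing for every fixed $k\ge3$.

**Theorem 3.** *On the $n\times n$ grid with free boundary, the same chain has $t_{\rm rel}\ge cn^4$ for an absolute constant $c>0$.*

Our exponent $C$ is very large, and we do not determine the true order of the mixing time. The free boundary is used essentially, as Section 3 explains.

### 2.3 Repairing a colouring

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. Distances are in the $\ell^\infty$ norm, and $B(z,r)$ is the box of radius $r$ about $z$. The *ground colouring* $\chi$ gives colour 1 to even sites and colour 2 to odd sites. A colouring is *flat* where it agrees with $\chi$.

We sometimes leave sites *blank*, written $*$. A blank conflicts with nothing. Whatever the colours outside it, a $2\times2$ square can be coloured without conflicts. Indeed, each of its sites has two usable colours, and the 4-cycle is 2-choosable [7]. The same holds for a square truncated by the boundary of $G$, since its sites have degree at most three.

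Partition $\mathbb Z^2$ into $2\times2$ cells, coloured black and white as on a chessboard. Given any assignment $\xi$ of colours and blanks to $G$ or $\mathbb Z^2$, use a fixed rule to recolour every black cell which meets a monochromatic edge. Then do the same for the white cells. The result $R(\xi)$ has the following properties.

- (R1) It is proper, and has no new blanks.
- (R2) Its value at $z$ depends only on $\xi$ in $B(z,4)$.
- (R3) Its value at $z$ is $\xi(z)$ if $\xi$ is proper on $B(z,2)$.

We write $R^+$ for the variant which also recolours every cell containing a blank. It satisfies (R2) and leaves no blanks.

## 3 An illustrative example

Colour two adjacent rows by $z\mapsto z_1+2z_2 \pmod 4$, a pattern also noted in [17]. Each site away from the ends sees the three other colours within these two rows. So the rows form a wall which can only be dismantled from its ends. This is why our simulation needs flat patches.

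The second obstruction is present in every colouring. Say that a face $F$ of the grid is *charged* if its even corners have colours $\{1,2\}$ and its odd corners have colours $\{3,4\}$. Put $\kappa(F)=1$ if the anticlockwise order is $1,3,2,4$, put $\kappa(F)=-1$ for the opposite order, and put $\kappa(F)=0$ for uncharged faces. This resembles Fisk's degree for 4-colourings of triangulations [8].

**Lemma 4.** *A Glauber move at a site of degree four preserves the sum of $\kappa$ over its four faces.*

*Proof.* Suppose the site $v$ is even; the odd case is symmetric. Let $u_1,\dots,u_4$ be its neighbours in anticlockwise order. If colours 3 and 4 do not both occur on them, no face at $v$ is charged before or after the move. Otherwise the move exchanges colours 1 and 2 at $v$, and every $u_j$ has colour 3 or 4.

Put $s_j=1$ or $-1$ if $(u_j,u_{j+1})$ is coloured $(3,4)$ or $(4,3)$ respectively, and $s_j=0$ otherwise. If $s_j\ne0$, the fourth corner of that face has a colour $a_j\in\{1,2\}$. The face contributes $s_j\mathbf 1_{a_j=2}$ when $v$ has colour 1, and $-s_j\mathbf 1_{a_j=1}$ when $v$ has colour 2. The two totals differ by $\sum_js_j=0$. □

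Now consider the following pattern, whose bottom left site is even and whose dotted sites are flat:
$$\begin{matrix}\cdot&3&\cdot&\cdot\\ 3&1&3&\cdot\\ 4&2&1&3\\ 1&3&4&\cdot\end{matrix}$$
Inserted into a flat region, it gives a proper colouring with exactly one charged face. By Lemma 4, it cannot be inserted or removed by Glauber moves at sites of degree four. In particular, the chain is reducible on a large box with a fixed flat boundary.

*Proof of Theorem 3.* We may assume $n$ is large. Let $\psi(F)$ be the distance from $F$ to the boundary, divided by $n$, and put $f=\sum_F\psi(F)\kappa(F)$. By Lemma 4, any Glauber move changes $f$ by $O(1/n)$. So the Dirichlet form of $f$ is $O(n^{-2})$.

Choose $cn^2$ boxes of side 20 in the region $\psi\ge1/4$, with no face meeting two of them. Condition on the colours outside these boxes. The boxes are then independent, and contribute additively to $f$. By repair, each has a filling with a flat centre, and another with the pattern inserted there. These fillings have probability at least $4^{-400}$, and their values of $f$ differ by at least $1/4$. Thus $\operatorname{Var}f\ge cn^2$, and the theorem follows. □

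## 4 Local moves

A *local pair* is a pair of colourings in $\Omega$ which agree outside $B(v,8)$ for some $v\in G$. Let $Q_{\rm loc}(f)$ be the sum of $(f(\sigma)-f(\sigma'))^2$ over local pairs.

**Proposition 5.** *There is an absolute constant $A$ such that $\sum_\sigma f(\sigma)^2\le N^AQ_{\rm loc}(f)$ for every $f:\Omega\to\mathbb R$ with mean zero.*

The bound of [16] is zero when $k=\Delta$. As in [3], we make a small change to the chain. We allow blanks, with very small weight.

### 4.1 A chain with blanks

Let $\Omega^*$ be the set of proper assignments of colours and blanks to $G$. Put $\eta=1/N$, and give $\sigma\in\Omega^*$ the weight $\omega(\sigma)=\eta^{\#\text{blanks}}$. In this section norms and inner products use these weights. Define $L_\alpha$ as in Section 2.1, with no marked vertices.

A *$(v,a)$-pair* consists of $\sigma,\sigma^*\in\Omega^*$ which differ only at $v$, where they take the values $a$ and $*$. With $x=f(\sigma)-f(\sigma^*)$, set
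$$L_{v,a}f(\sigma)=\eta x/2,\qquad L_{v,a}f(\sigma^*)=-x/2 .$$
Set $L_{v,a}f=0$ on states belonging to no such pair. All these operators are self-adjoint and positive semidefinite. Let $L=\sum_\alpha L_\alpha+\sum_{v,a}L_{v,a}$.

**Lemma 6.** *If $f$ has $\omega$-mean zero, then $\|f\|^2\le(2/\eta)\langle f,Lf\rangle$.*

*Proof.* The form $\langle f,Lf\rangle$ is the sum of the *tree energies* $\omega(\sigma)(\Pi_{\alpha,T}f(\sigma))^2/|T|$ and the *pair energies* $\omega(\sigma^*)x^2/2$. Following [16], we expand $\|Lf\|^2$ and bound it below by a combination of these energies.

For $s$ a colour or $*$, let $\partial_sT$ count the edges from $T$ to outside sites with value $s$. For a $(v,a)$-pair, let $n_s$ count the neighbours of $v$ with value $s$.

(i) The squares give each tree energy the coefficient $1/|T|$, and each pair energy the coefficient $(1+\eta)/2$.

(ii) For each triple of colours, fix the set of sites using them and all values elsewhere. Apply Theorem 1 to the induced subgraph. The cross terms between intersecting colour pairs give each tree energy the coefficient $\sum_{s\notin\alpha}(|T|-\partial_sT)/(2|T|)$, where $s$ ranges over the two other colours.

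(iii) Fix $v$ and $\alpha=\{a,b\}$, and consider the cross terms among $L_\alpha,L_{v,a},L_{v,b}$. Fix the set $Y$ of sites other than $v$ coloured from $\alpha$, and all values outside $Y\cup\{v\}$. Only states with $\sigma(v)\in\{a,b,*\}$ contribute.

Form $H$ from the subgraph induced on $Y\cup\{v\}$ by adding a marked vertex, of colour $*$, adjacent to all of $Y$. Our states are exactly the proper colourings of $H$ with $a,b,*$ in which this vertex has colour $*$. The three operators of Theorem 1 are $L_\alpha$, and $L_{v,a},L_{v,b}$ with $\eta$ replaced by 1. Restoring $\eta$ and the weights multiplies each of the three cross terms by $\eta\omega_0$, where $\omega_0$ is the weight of the states in which $v$ is coloured.

For an $\alpha$-tree $T$, the quantity $|T|-\partial_HT$ equals 1 if $v\in T$. It equals minus the number of edges from $v$ to $T$ if $v$ is blank, and is zero otherwise. For the $\{a,*\}$-tree $\{v\}$ it equals $1-n_b$. Summing over $v$ and $\alpha$, each tree energy receives the coefficient $(\eta|T|-\partial_*T)/(2|T|)$. Each $(v,a)$-pair energy receives $\sum_{b\ne a}(1-n_b)/2$.

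(iv) If $u,v$ are adjacent, $L_{u,a}f$ and $L_{v,a}f$ can both be non-zero only where both sites are blank. The inequality $2xy\ge-x^2-y^2$ gives each pair energy the coefficient $-n_*/2$.

(v) All other pairs of operators commute, so their cross terms are non-negative.

A tree has $\partial_GT\le2|T|+2$. Hence its total coefficient is
$$\frac{2+2|T|-\partial_GT+\eta|T|}{2|T|}\ge\frac\eta2 .$$
The total for a pair is $(4+\eta-\deg v)/2\ge\eta/2$. Thus $\|Lf\|^2\ge\frac\eta2\langle f,Lf\rangle$, and every non-zero eigenvalue of $L$ is at least $\eta/2$. The pairs connect every state to the all-blank state, so the kernel consists of the constants. □

### 4.2 Removing the trees and the blanks

*Proof of Proposition 5.* For $f:\Omega^*\to\mathbb R$, let $Q^*(f)$ be the sum of $\min\{\omega(\sigma),\omega(\sigma')\}(f(\sigma)-f(\sigma'))^2$ over pairs which agree outside some $B(v,4)$ with $v\in G$. We first show that
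$$\|f\|^2\le N^CQ^*(f)\quad\text{when $f$ has $\omega$-mean zero.}\tag{1}$$
Since $\Pi_{\alpha,T}\preceq I-P_T$, Lemma 6 gives
$$\|f\|^2\le 2N\Big(Q^*(f)+\sum_{\sigma,\alpha,T}\omega(\sigma)\big(f(\sigma)-f(\sigma^T)\big)^2\Big).\tag{2}$$
Call a tree *large* if two of its sites are at distance at least $4J$, where $J$ will be chosen below.

*Large trees.* We use a pattern argument in the manner of Kesten [12]. Fix $v$ and $\alpha$. Let $E_j$ be the event that $v$ is coloured from $\alpha$, and that its $\alpha$-component within $\{z_1\le v_1+4j\}$ is a tree which reaches column $v_1+4j$. Then $E_{j+1}\subseteq E_j$.

Given $\sigma\in E_{j+1}$, let $u$ be the lowest site of this restricted component in column $v_1+4j$. Choose a vertical neighbour $u'\in G$ of $u$ by a fixed rule. Colour the $2\times2$ square immediately to the right of $u,u'$ from $\alpha$, consistently with $u$. There is no conflict at $u'$, since its new right neighbour has the colour of $u$. Then recolour the three $2\times2$ squares above, below and to the right of this square, truncated to $G$, to remove all conflicts.

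The result lies in $E_j\setminus E_{j+1}$, and its weight is at least $\omega(\sigma)$. It determines $u$, so it has at most $M=5^{16}$ preimages. With $a_j=\sum_{\sigma\in E_j}\omega(\sigma)f(\sigma)^2$, we obtain
$$a_{j+1}\le2M(a_j-a_{j+1})+2Q^*(f).$$
Thus $a_J\le\theta^J\|f\|^2+2Q^*(f)$, where $\theta=2M/(2M+1)$. The same argument applies vertically.

A state with a large tree lies in one of at most $12N$ events of the form $E_J$. Each state has at most $3N$ trees, and flipping a tree preserves both that tree and the weight. So large trees contribute at most $CN^2(\theta^J\|f\|^2+Q^*(f))$ to the sum in (2). Take $J=\lceil C\log N\rceil$, with the constant large enough that the first term can be absorbed on the left.

*Other trees.* List the sites of $T$ row by row. Let $\xi_k$ be $\sigma$ with the colours exchanged on the first $k$ of them. Then $R(\xi_0),\dots,R(\xi_{|T|})$ is a path from $\sigma$ to $\sigma^T$. Its non-trivial steps occur in $Q^*$, and its states have weight at least $\omega(\sigma)$.

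The conflicts of $\xi_k$ lie within one row and $4J$ columns of the $k$th site. So $\xi_k$ is determined by $R(\xi_k)$, that site, and $O(J)$ further values. Since $\xi_k$ and $\sigma$ use $\alpha$ on the same set, these data and $\alpha$ determine $T$ and $\sigma$. Each step is therefore used at most $CN5^{CJ}\le N^C$ times. The Cauchy–Schwarz inequality now proves (1).

*Blanks.* Let $f:\Omega\to\mathbb R$ have mean zero, and apply (1) to $f\circ R^+$ minus its $\omega$-mean. The left side is at least $\sum_{\sigma\in\Omega}f(\sigma)^2$. By (R2), a pair occurring in $Q^*$ is mapped to a local pair or to a single colouring. Each state belongs to at most $CN$ such pairs. Finally, summing over the possible sets of blanks, the preimages of a given colouring have total weight at most $(1+4^3\eta)^N\le e^{64}$. Hence $Q^*(f\circ R^+)\le CNQ_{\rm loc}(f)$. □

## 5 Simulating a local move

In this section we work with proper colourings of $\mathbb Z^2$. The *support* of a colouring is the set where it is not flat. The colouring is *finite* if its support is finite, and is a *grain* if its support has diameter at most 11.

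### 5.1 Clearing a strip

Use the coordinates $i=z_1-z_2$ and $t=z_1+z_2$. The neighbours of $(i,t)$ are $(i\pm1,t\pm1)$, and $\chi$ depends only on the parity of $i$.

A *staircase* is a lattice path $\{(i,\varphi(i)):p\le i\le q\}$. Its $k$th *layer* is its translate by $-2k$ in $t$. The layers form a *strip*, and we regard the colouring of a layer as a function of $i$. Sites with $i\in\{p,q\}$ are *end sites*, and the others are *inner sites*. The neighbours of an inner site lie in its own layer and the two adjacent layers. By reflection, what follows applies in each of the four diagonal directions.

Suppose that the end sites and the last few layers are flat. Then Glauber moves can duplicate any layer, pushing the later layers down by one. We call this a *slide*. To perform it, visit the later sites in order of increasing $t$, and give $(i,t)$ the original colour of $(i,t+2)$. At that moment its neighbours carry the original colours of $(i\pm1,t+1)$, so the move is legal. In particular, a finite pattern can be translated by $(\pm1,\pm1)$ through a flat region.

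**Lemma 7.** *Let $d\ge1$ and $e\ge d+20$. Suppose that $\sigma,\sigma'$ agree outside the inner sites of layers $1,\dots,d$. Suppose also that both are flat on the end sites of layers $0,\dots,e$, and on all of layers $d+1,\dots,e$.*

*Then $\sigma$ can be transformed into $\sigma'$ by Glauber moves at inner sites of layers $1,\dots,e-1$, together with at most $2(d+1)(q-p)$ exchanges. Here an exchange removes or inserts a grain in layers $e-7,\dots,e-2$, at a moment when layers $d+4,\dots,e$ are otherwise flat.*

*Proof.* A proper colouring $\mu$ of a layer, with flat ends, can be made flat in three rounds. First give each odd site of colour 1 the least colour different from 1 and from its two neighbours, obtaining $\mu_1$. Next give every even site colour 1, obtaining $\mu_2$. Finally give every odd site colour 2.

Let $\lambda_k$ be the colouring of layer $k$ in $\sigma$. Let $S(k,\mu)$ be the state in which the layers before $k$ are as in $\sigma$, the next three are $\mu,\mu_1,\mu_2$, and the rest, up to layer $e$, are flat. Thus $\sigma=S(d+1,\lambda_{d+1})$. We will transform this into $S(1,\lambda_0)$. Doing the same for $\sigma'$ and reversing the steps proves the lemma.

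Change $\lambda_k$ into $\lambda_{k-1}$ one entry at a time, in order of increasing $t$, breaking ties by increasing $i$. Each intermediate function is the colouring of a lattice path in $\sigma$, so it is proper. Let $\mu,\mu'$ be consecutive functions. If they are equal we do nothing. If they differ at $i$, we pass from $S(k,\mu)$ to $S(k,\mu')$ as follows.

Slide seven times, so that layers $k,\dots,k+7$ all equal $\mu$. Recolour position $i$ in layers $k,\dots,k+6$ with $\mu'(i)=\lambda_{k-1}(i)$. This is legal because $\mu'$ and $\lambda_{k-1}$ are proper. Now apply the first round to layers $k+1,\dots,k+5$, the second to layers $k+2,\dots,k+4$, and the third to layer $k+3$. Each round changes one parity class, and the other class is identical on all the neighbouring layers, so these moves are legal. From layer $k$ onwards we have
$$\mu',\ \mu'_1,\ \mu'_2,\ \chi,\ \underbrace{\mu'_2,\ \mu'_1,\ \mu',\ \mu,\ \mu_1,\ \mu_2},\ \chi,\ \dots$$

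At positions at least 2 away from $i$, the primed and unprimed functions agree. Apply the first round at those positions to the middle two bracketed layers. Apply the second round to the middle four, at positions at least 3 away. Apply the third round to all six, at positions at least 4 away. These moves are legal for the same reason. What remains of the bracketed layers is supported in six layers and seven positions, so it is a grain. Slide it down and remove it.

In this way we reach $S(k,\lambda_{k-1})$. If $k>1$, a reversed slide gives $S(k-1,\lambda_{k-1})$, and we continue. □

### 5.2 Charges

The exchanges cannot be avoided, by Section 3, so we must account for the grains. Call two finite colourings *equivalent* if finitely many Glauber moves in $\mathbb Z^2$ connect them. Let $\Gamma$ be the set of classes, and call the class $[\sigma]$ the *charge* of $\sigma$.

Add two classes by placing representatives far apart. Sliding shows that this is well defined, associative and commutative, with zero $[\chi]$. The construction is that of a discrete second homotopy group, as in [6], but we need no results from that theory.

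**Lemma 8.** *$\Gamma$ is a finitely generated abelian group. Moreover*
$$[\sigma]=\sum_{z\in\mathbb Z^2}\gamma_z(\sigma),\tag{3}$$
*where $\gamma_z(\sigma)$ is the charge of a grain, depends only on $\sigma$ in $B(z,4)$, and vanishes if $\sigma$ is flat there.*

*Proof.* For an integer $s$, put $\sigma_s(i,t)=\sigma(i,s+|t-s|)$. This is a proper finite colouring. We can pass from $\sigma_s$ to $\sigma_{s+1}$ by recolouring the sites with $t\le s$ in order of decreasing $t$. As in a slide, each move is legal. For $s$ very negative, $\sigma_s$ consists of $\sigma$ and a distant mirror image. For $s$ large it is $\chi$. So inverses exist.

Now run the procedure of Lemma 7 with $\varphi(i)=t_0+(i\bmod2)$, where $t_0$ is large and even, on a strip containing the support of $\sigma$. It ends at $\chi$. Instead of removing the grains, slide them far away. This expresses $[\sigma]$ as a sum with one term for each site. The grain produced at position $i$ depends only on the entries of $\mu,\mu'$ within 4 of $i$. This gives (3). There are finitely many grains up to even translation, so $\Gamma$ is finitely generated. □

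Write $\Gamma\cong\mathbb Z^r\oplus\Gamma_{\rm tor}$. Fix a finite colouring representing each basis vector, each negative of one, and each non-zero element of $\Gamma_{\rm tor}$. Call these colourings *tokens*. Every $\gamma\in\Gamma$ has a *standard collection* of tokens, given by its coordinates and at most one torsion token. Its size $\|\gamma\|$ is subadditive. Formula (3) has two consequences.

- (C1) If two finite colourings differ at $\ell$ sites, their charges differ by an element of size at most $C\ell$.
- (C2) Inserting a pattern into a flat region, with a flat margin of width 10, adds its charge.

When the charge of a grain is added or subtracted, a bounded number of tokens in the standard collection change. Place the grain and the affected tokens in a row with fixed spacing. Only finitely many conversions between such rows are needed, and each can be done by Glauber moves in some finite box. Fix an absolute constant $\rho\ge100$ such that the tokens and all these conversions fit well inside a box of radius $\rho$.

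### 5.3 The corridor

A site $z\in\mathbb Z^2$ is *$r$-clear* for $\sigma\in\Omega$ if $\sigma$ is flat on $G\cap B(z,r+10)$. Given parameters $c_0,W,g$, a *segment* is a set of $g$ consecutive sites in a row or column of $\mathbb Z^2$. It is *good* if it contains a $W$-clear site and at least $c_0g$ sites which are $2\rho$-clear. We say that $\sigma$ is *good* if all segments are good. It is *good beyond $v$* if all segments in the half-plane $\{t\ge t(v)+g\}$ are good.

**Proposition 9.** *For every $c_0>0$ there are $W,g_0,K$ such that the following holds for $g\ge g_0$. For each $v\in G$ there is a family $\mathcal S_v$ of at most $m+n+K$ sets, each of at most $Kg$ sites, with this property. If $\sigma,\sigma'\in\Omega$ agree outside $B(v,8)$, and $\sigma$ is good beyond $v$, then they are joined by a path of Glauber moves in which every colouring agrees with $\sigma$ outside some member of $\mathcal S_v$.*

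The idea is to bring a flat region in from outside the grid, cover $v$, and withdraw it. Mobile regions of this kind are familiar from kinetically constrained models [2,15]. Ours is hollow, to keep its area linear in $g$. It may be too small to hold the charge of the colouring it covers, so we store that charge in nearby flat patches.

*Proof.* **Extension to the plane.** Extend $\sigma$ by repeated reflection in the sides of $G$. Replace it by $\chi$ at distance more than 3 from $G$, and apply $R$. The result $y$ is a finite colouring equal to $\sigma$ on $G$. It is flat on $B(z,r)$ whenever $z$ is $r$-clear. Define $y'$ similarly from $\sigma'$. Then $y$ and $y'$ agree outside $B(v,20)$. Glauber moves in $\mathbb Z^2$ restrict to Glauber moves or null moves in $G$, so we may work in the plane.

**The corridor.** Put $b=100\rho$. We will choose a constant $h\ge10\rho$, set $W=2h$, and take $D\ge100g$ to be a constant multiple of $g$. We take $g_0$ large compared with $b$, $W$ and $W/c_0$.

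The corridor $U_j$ is a square of side $D$ with its concentric square of side $D-2b$ removed. Its south-west corner is $v+(j-b/2,\,j-b/2)$, for $0\le j\le m+n+2b$. For any set $U$, let $y_U$ be obtained by replacing $y$ with $\chi$ on $U$ and applying $R$. By (R3), this is flat in $U$ and equals $y$ outside $U$, except within distance 2 of the boundary. It is also flat wherever $y$ is flat within distance 2.

For the largest $j$, the corridor is far from $G$ and $y_{U_j}=y$. For $j=0$ it covers $B(v,20)$, so $y_{U_0}=y'_{U_0}$. We move it to $j=0$ using $y$, and back using $y'$. The clear sites used below all lie in $\{t\ge t(v)+g\}$, so they are clear for both colourings.

In every application of Lemma 7, the last layers of the strip will lie near the middle of the corridor. Whenever an exchange is called for, the corridor will be flat at distance more than $\rho$ from its boundary, apart from the grain and the tokens described next. We carry out the exchanges using two stores.

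**The buffer.** In the south arm of the corridor, at depth $20\rho$, mark out $\lfloor D/(20\rho)\rfloor$ places, $10\rho$ apart. These form the *buffer*, which holds a standard collection of tokens. Grains and tokens can be slid along the middle of the corridor, and converted there. So the buffer can absorb or supply any grain by Glauber moves, provided that its capacity is not exceeded. It is empty when its charge is zero.

**The ledger.** Along the middle third of the outer north side, choose one $W$-clear site in every second segment. Call these *posts*. Consecutive posts are between $g$ and $3g$ apart.

Consider the rows at heights $3\rho,8\rho,13\rho,\dots$, up to $h$, above that side. Between the first and last posts, each row has at least $c_0D/5$ sites which are $2\rho$-clear. Discard those within horizontal distance $W+2\rho$ of a post. Since $g_0$ is large, at least half remain. Select sites at least $5\rho$ apart from these, and call their boxes of radius $2\rho$ *slots*. There are at least $c_0hD/(500\rho^2)$ slots, each of which can hold a token. They form the *north ledger*. The *east ledger* is defined in the same way.

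We claim that a token can be inserted into or removed from any slot. The only other effect is an opposite change in the charge of the buffer. For the north ledger, apply Lemma 7 with a horizontal staircase at height $h+3\rho$. Its end sites run along the diagonals through the two posts on either side of the slot. Take
$$d=h+3\rho+10,\qquad e=h+53\rho .$$
The end sites are flat, since each lies in the flat box of a post or inside the corridor. The layers after $d$ lie inside the corridor. The buffer serves the exchanges, of which there are at most $Chg$. Charge is conserved, so (C2) gives the claim.

We use this operation only when the buffer initially holds a bounded number of tokens. It therefore never holds more than $Chg$.

**Moving the corridor.** To pass between consecutive $U_j$, move each of the four inner and four outer sides by one unit. Each such change affects $y_U$ only within distance 5 of that side. We apply Lemma 7 with $d=20$ and $e=50\rho$, with the layers advancing into the corridor.

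(i) For an inner side, take the staircase parallel to it and 10 units inside the hole, extended by $\rho$ beyond each end. All its end sites lie inside the corridor, so they are flat.

(ii) For an outer side, choose a $W$-clear site on it within $g$ of its midpoint. Move the two parts on either side of this site separately. Consider, for example, the eastern part of the north side. Choose a $W$-clear site on the east side, between $2g$ and $3g$ from the corner. The staircase runs east and then south, 10 units outside the two sides. Its end sites run along the diagonals through the two chosen sites, and the layers advance south-west. Near the chosen sites both colourings are flat. So they differ only at inner sites, and all end sites are flat. The other cases are symmetric.

We serve each exchange in (i) and (ii) from the buffer. We then immediately transfer the charge of the buffer to a ledger, keeping a standard collection there. This takes a bounded number of slot operations, and leaves the buffer empty before Lemma 7 resumes.

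We use the north ledger while moving every side except the outer north side. Before moving that side, we transfer its tokens one at a time to the east ledger. Afterwards we transfer them to the new north ledger. Thus the strips used for slot operations never meet the non-flat layers of the strip in which a side is moving.

**Capacities.** Between applications of (i) and (ii), the colouring is $y_U$ or $y'_U$ with the ledger tokens inserted. Its charge is always $[y]$. By (C1) and (C2), the ledger then holds at most $CbD$ tokens. An application of (i) or (ii) involves at most $CD$ exchanges. So the ledger never needs more than $C\rho D$ slots, with $C$ independent of $h$.

We can therefore choose $h$, depending only on $c_0$, so that the ledgers are large enough. We then choose $D/g$ so that the buffer can hold $Chg$ tokens. All the operations are now valid.

At the end we have $y'$ with some tokens outside $G$, and this restricts to $\sigma'$. At every stage the colouring differs from $y$ only in $B(v,20)$ or within distance $2h$ of some $U_j$. These sets have $O(g)$ sites, and we take them as $\mathcal S_v$. □

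## 6 Proof of the main theorem

We must show that colourings which are not good cannot trap the chain. It is not enough that they are rare. We use the fact that one sweep of local updates makes any colouring good with high probability.

A *sweep* visits the sites of $G$ in some fixed order. At $v$, it recolours $G\cap B(v,8)$ uniformly at random, given the colours outside.

**Lemma 10.** *There is an absolute constant $c_0>0$ with the following property. For every fixed $W$ and $a$, and every sufficiently large constant $C'$, put $g=\lceil C'\log N\rceil$. Then a sweep, in any order and from any colouring, ends at a good colouring with probability at least $1-N^{-a}$.*

*Proof.* Each possible outcome of an update has probability at least $p=4^{-289}$. Fix $z\in\mathbb Z^2$ and $r$, and consider the updates centred in $B(z,r+30)$. No other update touches $B(z,r+22)$.

We prescribe outcomes for these updates. Let $\xi$ be the colouring just before the first of them, and let $Y=G\cap B(z,r+12)$. An update centred outside $Y$ is to change nothing. The update at the $j$th site of $Y$ is to produce, near $Y$, the repair of $\xi$ with the first $j$ sites of $Y$ made flat. By (R2), these outcomes are possible. By (R3), they leave $z$ an $r$-clear site.

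We may generate each update by first tossing an independent coin which, with probability $p$, forces its prescribed outcome. Centres more than $2r+60$ apart use disjoint sets of coins. So the number of $r$-clear sites in a segment dominates a binomial variable with parameters
$$\lfloor g/(2r+61)\rfloor\quad\text{and}\quad p^{(2r+61)^2}.$$

Taking $r=2\rho$ determines $c_0$, independently of $W$. Taking also $r=W$, a Chernoff bound shows that a segment fails to be good with probability at most $2e^{-c(W)g}$. Only $O((N+g+W)^2)$ segments come near enough to $G$ to fail. The union bound completes the proof. □

*Proof of Theorem 2.* Take $c_0$ from Lemma 10, and then $W$ from Proposition 9. Let $\delta=N^{-a}\le1/2$, where the constant $a$ will be chosen last. Choose $g\ge g_0$ accordingly. From now on, $N^C$ may depend on $a$.

Call a pair $(\sigma,\sigma')$ *accessible* if, for some $v$, the colourings agree outside $B(v,8)$ and $\sigma$ is good beyond $v$. For each accessible pair take the path of Proposition 9, and erase its loops. Since $g=O(\log N)$, the path has length at most $(m+n+K)4^{Kg}\le N^C$.

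Conversely, $\sigma$ and $\sigma'$ are determined by any colouring on the path, the site $v$, a member of $\mathcal S_v$, and $O(g)$ colours. So each Glauber move lies on at most $N^C$ paths. The usual comparison by Cauchy–Schwarz [5] gives
$$\sum_{\text{accessible }(\sigma,\sigma')}(f(\sigma)-f(\sigma'))^2\le N^CQ(f).\tag{4}$$

Let $X_0$ be uniform on $\Omega$, and let $X_0,\dots,X_N$ be the states of a sweep in order of decreasing $t$. Each $X_k$ is uniform, and the reversed sequence is a sweep in the opposite order. Let $\mathcal B$ be the set of colourings which are not good. Lemma 10 gives
$$\Pr(X_N\in\mathcal B\mid X_0)\le\delta,\qquad\Pr(X_0\in\mathcal B\mid X_N)\le\delta .$$

From the update at $v$ onwards, the sweep changes no site with $t>t(v)+16$. We may assume $g>2W+40$. Thus, if $X_N$ is good, the colouring before the update at $v$ was already good beyond $v$. So every step of the sweep is accessible on this event.

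Write $\|f\|^2=\sum_{\sigma\in\Omega}f(\sigma)^2$. Then
$$\begin{aligned}
(1-\delta)\sum_{\sigma\in\mathcal B}f(\sigma)^2
&\le|\Omega|\,\mathbb E\big[f(X_0)^2;\ X_0\in\mathcal B,\ X_N\notin\mathcal B\big]\\
&\le2|\Omega|\,\mathbb E\big[(f(X_0)-f(X_N))^2;\ X_N\notin\mathcal B\big]+2|\Omega|\,\mathbb E\big[f(X_N)^2;\ X_0\in\mathcal B\big]\\
&\le N^CQ(f)+2\delta\|f\|^2 .
\end{aligned}$$
In the last line we applied Cauchy–Schwarz to the $N$ steps, and then used (4) and the bound $\Pr(X_{k-1}=\sigma,X_k=\sigma')\le1/|\Omega|$.

A local pair is accessible in one of its two orders unless both its members lie in $\mathcal B$. Each colouring belongs to at most $4^{289}N$ local pairs. Hence
$$Q_{\rm loc}(f)\le N^CQ(f)+4^{291}N\delta\,\|f\|^2 .$$
The exponent $A$ in Proposition 5 does not depend on $a$. So we may choose $a$ such that $4^{291}N^{A+1}\delta\le1/2$ for all $N\ge4$. Proposition 5 then gives $\|f\|^2\le N^CQ(f)$ for every $f$ with mean zero.

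The chain is therefore irreducible, with $t_{\rm rel}\le4N^{C+1}$. The bound on $\tau(\varepsilon)$ follows from Section 2.1. □

## References

[1] D. Achlioptas, M. Molloy, C. Moore and F. Van Bussel, Sampling grid colorings with fewer colors, in *Proc. LATIN 2004*, Springer, 2004, pp. 80–89.

[2] L. Bertini and C. Toninelli, Exclusion processes with degenerate rates: convergence to equilibrium and tagged particle, *Journal of Statistical Physics* **117** (2004), 549–580.

[3] M. Bordewich and M. Dyer, Path coupling without contraction, *Journal of Discrete Algorithms* **5** (2007), 280–292.

[4] R. Bubley and M. Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, in *Proc. 38th IEEE Symposium on Foundations of Computer Science*, 1997, pp. 223–231.

[5] P. Diaconis and L. Saloff-Coste, Comparison theorems for reversible Markov chains, *Annals of Applied Probability* **3** (1993), 696–730.

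[6] A. Dochtermann, Homotopy groups of Hom complexes of graphs, *Journal of Combinatorial Theory, Series A* **116** (2009), 180–194.

[7] P. Erdős, A. L. Rubin and H. Taylor, Choosability in graphs, *Congressus Numerantium* **26** (1980), 125–157.

[8] S. Fisk, Geometric coloring theory, *Advances in Mathematics* **24** (1977), 298–340.

[9] L. A. Goldberg, M. Jalsenius, R. Martin and M. Paterson, Improved mixing bounds for the anti-ferromagnetic Potts model on $\mathbb Z^2$, *LMS Journal of Computation and Mathematics* **9** (2006), 1–20.

[10] L. A. Goldberg, R. Martin and M. Paterson, Random sampling of 3-colorings in $\mathbb Z^2$, *Random Structures and Algorithms* **24** (2004), 279–302.

[11] M. Jerrum, A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph, *Random Structures and Algorithms* **7** (1995), 157–165.

[12] H. Kesten, On the number of self-avoiding walks, *Journal of Mathematical Physics* **4** (1963), 960–969.

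[13] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd edition, American Mathematical Society, 2017.

[14] M. Luby, D. Randall and A. Sinclair, Markov chain algorithms for planar lattice structures, *SIAM Journal on Computing* **31** (2001), 167–192.

[15] F. Martinelli and C. Toninelli, Towards a universality picture for the relaxation to equilibrium of kinetically constrained models, *Annals of Probability* **47** (2019), 324–361.

[16] C. Mizgerd, The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings, preprint, arXiv:2612.51126.

[17] J. Platnick and D. Randall, Efficient algorithms for uniformly sampling four- and five-colorings of grid regions, preprint, arXiv:2611.35288.

[18] E. Vigoda, Improved bounds for sampling colorings, *Journal of Mathematical Physics* **41** (2000), 1555–1569.
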